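# Local minima and complexity of the multidimensional total least squares problem with general linear equality constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multidimensional total least squares problem $AX\approx B$ when the $n\times d$ solution must satisfy an arbitrary consistent system of linear equations. All local minimizers are global, for all data and all right-hand sides of the constraint, if and only if the constraint has the form $C_1X=D_1$, $XC_2=D_2$.

Suppose that the constraint involves $r\ge1$ linear combinations of the rows of $X$ and leaves $m$ free parameters in them. For rational data of full column rank, the optimal value can be approximated to relative error $\varepsilon$ in time $L^{O(m+1)}$, and also in time $L^{O(r^2\log^2(r/\varepsilon))}$, where $L$ is the input length. Conversely, if $n\ge(d+1)(r+d)$, then every rational constraint with $m\ge r^3+rk$, or with between $1$ and $d-k$ scalar equations, encodes the clique problem on $k$ vertices.

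Under the Exponential Time Hypothesis, the dependence of the two exponents on $m$ and $\varepsilon$ is optimal up to factors $\log m$ and $\log\log(1/\varepsilon)$, already for one prescribed entry. Under the same hypothesis, the multidimensional analogue of the Golub–Van Loan genericity gap has no polynomial-time constant-factor approximation.

## 1 Introduction

Let $A\in\mathbb R^{q\times n}$ and $B\in\mathbb R^{q\times d}$ both carry measurement errors. The total least squares (TLS) approach to $AX\approx B$ seeks the smallest change of the data that makes the system solvable:
$$\min_{E,F,X}\|[E\ \ F]\|_F^2\quad\text{subject to}\quad(A+E)X=B+F.\tag{1.1}$$
Golub and Van Loan [8] analysed this problem with the singular value decomposition (SVD). Its theory and applications are described in [22].

Prior knowledge about $X$ often takes the form of linear equations. This leads to
$$f_*=\inf_{E,F,X}\|[E\ \ F]\|_F^2\quad\text{subject to}\quad(A+E)X=B+F,\quad X\in X_0+\mathcal L.\tag{1.2}$$
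The subspace $\mathcal L\subseteq\mathbb R^{n\times d}$ is the kernel of the equations, and $X_0$ is determined by their right-hand side. We use an infimum because TLS problems need not have solutions.

When $d=1$, every such constraint reads $CX=D$. This case was solved by Dowling, Degroat and Linebarger [5] and studied further in [14, 19]. The unconstrained problem with $d=1$ has no local non-global minimizer; see Song, Liu and Xia [20].

When $d>1$, Liu, Jia and Wei [13] solved the problem with the constraint $CX=D$, called TLSE, by one QR factorization and one SVD. They also derived its condition numbers. However, $CX=D$ imposes the same equations on every column, and it cannot express that one entry of $X$ is known. A few other constraints admit closed forms, for example $X=X^T$ (De Moor and David [4]).

Earlier hardness results in this area concern entrywise weights on the perturbation (Poljak and Rohn [18], Gillis and Glineur [7]) or quadratic objectives on a Grassmannian (Lai, Lim and Ye [11]). In (1.2) the norm is unweighted and the objective is linear in an orthogonal projector. For such objectives, [12] gives a closed form on the subspaces lying between two fixed subspaces, and [6] studies algebraic degrees on Schubert varieties.

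In this paper we determine which constraints behave like $CX=D$, and what the others cost. Let $p$ be the number of independent scalar equations, $r$ the number of independent row combinations they involve, and $m=rd-p$. TLSE is the case $m=0$. Our results are as follows.

1. **Classification (Theorem 3.3).** For all $n$ and $d$, the only constraints without spurious local minimizers, for all data and all right-hand sides, are $C_1X=D_1$, $XC_2=D_2$.
2. **Hardness (Theorem 4.3).** If $n\ge(d+1)(r+d)$, then every rational constraint with $1\le p\le d-k$, or with $r\ge1$ and $m\ge r^3+rk$, encodes the clique problem on $k$ vertices. The threshold $d$ is sharp, since a prescribed row consists of $d$ equations and is a TLSE constraint.
3. **Algorithms (Theorem 5.2).** For rational data of full column rank, relative error $\varepsilon$ is achieved in time $L^{O(m+1)}$ and in time $L^{O(r^2\log^2(r/\varepsilon))}$. For bounded $r$, the second bound is a polynomial-time approximation scheme.
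4. **Lower bounds (Theorems 4.4 and 4.5).** Assume the Exponential Time Hypothesis (ETH). For the constraint $x_{11}=0$, the exponents above cannot be lowered to $o(m/\log m)$ or $o(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$. The increase of the optimal value caused by this constraint has no polynomial-time constant-factor approximation.

We write $S=[A\ \ B]$, $N=n+d$ and $M=S^TS$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. The number $q$ of observations is unrestricted. The symbol $P_W$ denotes the orthogonal projector onto $W$, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. For subspaces $\mathcal U$ and $\mathcal V$, the space $\mathcal U\otimes\mathcal V$ is spanned by the matrices $uv^T$ with $u\in\mathcal U$, $v\in\mathcal V$. Also $x_+=\max(x,0)$. Running times count bit operations, and $L$ is the length of the whole rational input, including $\varepsilon$.

## 2 Preliminaries

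### 2.1 The TLS cost as a function of a subspace

Let $\mathcal W(X)$ be the range of $[X^T\ \ {-I_d}]^T$, and put $G_X=I+X^TX$ and $H_X=I+XX^T$. For fixed $X$, the smallest correction in (1.1) is $-SP_{\mathcal W(X)}$. Its squared norm is
$$f(X)=\operatorname{tr}(MP_{\mathcal W(X)}),\qquad P_{\mathcal W(X)}=\begin{bmatrix}I-H_X^{-1}&-XG_X^{-1}\\-G_X^{-1}X^T&G_X^{-1}\end{bmatrix}.\tag{2.1}$$
Adding a multiple of $I$ to $M$ adds a constant to $f$. Hence, as the data vary, $f$ runs up to additive constants through all functions
$$\operatorname{tr}(M_1H_X^{-1})+\operatorname{tr}(M_2G_X^{-1})+\langle\Xi,XG_X^{-1}\rangle,\qquad M_1,M_2\text{ symmetric}.\tag{2.2}$$
We call these *cost functions*.

For any $d$-dimensional subspace $W$, put $f(W)=\operatorname{tr}(MP_W)=\|SP_W\|_F^2$. Replacing $S$ by $S'$ changes the square root of any infimum of $f$ by at most $\|S-S'\|_F$. This will allow us to round real data.

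In a linear space of $N\times d$ matrices, those with a nonsingular bottom $d\times d$ block are either absent or dense. In particular, the unconstrained infimum is $f_0=\lambda_1+\dots+\lambda_d$. Define
$$f_\infty=\min\{f(W):W\cap(\mathbb R^n\times\{0\})\ne\{0\}\},\qquad g=f_\infty-f_0.$$
Then $f_\infty=\liminf_{\|X\|\to\infty}f(X)$. So $g$ is the amount by which the cost may exceed its infimum before near-optimal solutions become unbounded. For $d=1$ we have $g=\sigma_n(A)^2-\sigma_{n+1}(S)^2$, the genericity gap of [8].

**Lemma 2.1.** *The infimum of $f$ subject to $x_{11}=0$ equals $f_\infty$ for the data obtained by interchanging the first columns of $A$ and $B$.*

*Proof.* Let $\mathcal J=\operatorname{span}(e_2,\dots,e_{n+1})$. The subspace $\mathcal W(X)$ meets $\mathcal J$ nontrivially exactly when $x_{11}=0$. Any $W$ meeting $\mathcal J$ has a basis matrix with first column in $\mathcal J$. By density, it is a limit of subspaces $\mathcal W(X)$ with $x_{11}=0$. The interchange maps $\mathcal J$ to $\mathbb R^n\times\{0\}$. ∎

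### 2.2 General constraints and their TLSE subproblems

Let the rows of $C\in\mathbb R^{r\times n}$ form a basis of the sum of the ranges of all matrices in $\mathcal L^\perp$. The constraint in (1.2) is then equivalent to
$$CX\in\mathcal D:=D_0+\mathcal L_0,\qquad D_0=CX_0,\quad\mathcal L_0=C\mathcal L.$$
We have $m=\dim\mathcal L_0$ and $p=rd-m$. The ranges of the matrices in $\mathcal L_0^\perp$ span $\mathbb R^r$.

For $D\in\mathbb R^{r\times d}$, let $\widetilde Q$ be an orthonormal basis of the null space of $[C\ \ D]$. Let $\mu_1\le\dots\le\mu_{N-r}$ be the eigenvalues of $M_D=\widetilde Q^TM\widetilde Q$. They satisfy $\lambda_i\le\mu_i\le\lambda_{i+r}$. As in [13], and by density in the nongeneric case,
$$f_C(D):=\inf_{CX=D}f(X)=\min_{W\subseteq\ker[C\ D]}f(W)=\mu_1+\dots+\mu_d,\qquad f_*=\inf_{D\in\mathcal D}f_C(D).\tag{2.3}$$

### 2.3 Results from complexity theory

**Lemma 2.2.** *Let $\Gamma$ be the adjacency matrix of a graph with clique number $\omega$, and let $\gamma>0$. For $x\ne0$,*
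$$\sum_j\frac{x_j^2}{\sum_l(1+\gamma\Gamma_{jl})x_l^2}\ge\frac1{1+\gamma(1-1/\omega)}.$$
*Equality holds at the indicator vector of a maximum clique.*

*Proof.* Take $\|x\|_2=1$ and $y_j=x_j^2$. By Jensen's inequality, the sum is at least $1/(1+\gamma y^T\Gamma y)$. The Motzkin–Straus theorem [16] gives $y^T\Gamma y\le1-1/\omega$. The equality case follows by substitution. ∎

ETH asserts that 3-SAT cannot be solved in time subexponential in the number of variables. We use four published results.

- **(R1)** Under ETH, the clique number of a graph on $k$ vertices cannot be computed in time $2^{o(k)}$ [10].
- **(R2)** Under ETH, $\|H\|_{2\to4}=\max_{\|x\|_2=1}\|Hx\|_4$ has no polynomial-time constant-factor approximation for square matrices $H$ [1, Theorems 2.5 and 9.4].
- **(R3)** For $s$ integer polynomials of degree at most $\delta\ge2$ in $v$ variables, a point in each realizable sign condition can be found in time $(s\delta)^{O(v)}$ times a polynomial in the bit size [2, Chapter 13].
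- **(R4)** Let $Q:\mathbb R^v\to\mathbb R^s$ have integer polynomial components of degree at most two, and let $\pi$ be an integer polynomial of degree at most $\delta\ge2$. A real zero of $\pi\circ Q$ can be found, or shown not to exist, in time $(\delta v)^{O(s)}$ times a polynomial in the bit size [9, Theorem 1.2].

The points in (R3) and (R4) are algebraic. They can be approximated in time polynomial in their description and the number of bits requested.

## 3 Constraints without spurious local minimizers

Call $\mathcal L$ *benign* if, for every $X_0$ and every cost function, each local minimizer on $X_0+\mathcal L$ is a global minimizer there.

A continuous function $\varphi$ on an open subset of an affine space has a *trap* if there are a compact set $\mathcal K$ and a point $Y_1$ with
$$\varphi(Y_1)<\min_{\mathcal K}\varphi<\min_{\partial\mathcal K}\varphi.$$
A trap contains a local minimizer that is not global. It survives perturbations that are uniformly small on $\mathcal K\cup\{Y_1\}$.

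**Lemma 3.1.** *Let $\mathcal L$ be benign and $\dim\mathcal U=\dim\mathcal V=s$. Use orthonormal bases to regard $\mathcal L'=\mathcal L\cap(\mathcal U\otimes\mathcal V)$ as a space of $s\times s$ matrices. For any $X_0'\in\mathbb R^{s\times s}$, no function*
$$\operatorname{tr}(M_1TT^T)+\operatorname{tr}(M_2T^TT)+\langle\Xi,T\rangle,\qquad T=X^{-T},\tag{3.1}$$
*has a trap on the set of nonsingular $X\in X_0'+\mathcal L'$.*

*Proof.* As $c\to\infty$,
$$c^2H_{cX}^{-1}\to TT^T,\qquad c^2G_{cX}^{-1}\to T^TT,\qquad c\,(cX)G_{cX}^{-1}\to T,$$
uniformly on compact sets of nonsingular matrices. A trap of (3.1) therefore gives a trap $(\mathcal K,Y_1)$ of an $s\times s$ cost function $\varphi$ on $cX_0'+\mathcal L'$.

Extend $\varphi$ to an $n\times d$ cost function by padding its coefficients with zeros. The function
$$\pi(X)=\operatorname{tr}\big(P_{\mathcal U^\perp}(I-H_X^{-1})\big)+\operatorname{tr}\big(P_{\mathcal V^\perp}(I-G_X^{-1})\big)$$
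is a cost function up to a constant. It is nonnegative and vanishes exactly on $\mathcal U\otimes\mathcal V$.

Let $\mathcal B$ be the closed unit ball in a complement of $\mathcal L'$ in $\mathcal L$. As $\Lambda\to\infty$, the minima of $\varphi+\Lambda\pi$ over $\mathcal K+\mathcal B$ and over its boundary tend to $\min_{\mathcal K}\varphi$ and $\min_{\partial\mathcal K}\varphi$. For large $\Lambda$ we obtain a trap on $cX_0'+\mathcal L$, a contradiction. ∎

The next proof adapts Kuiper's argument from the theory of tight immersions [3].

**Lemma 3.2.** *Let $\mathcal L$ be benign. Write the SVD of $Y\in\mathcal L$ as $Y=\sum_i\sigma_iY_i$, grouped by distinct positive singular values. Then every $Y_i$ lies in $\mathcal L$.*

*Proof.* Let $\Xi\perp\mathcal L$ and $t\in\mathbb R$. For $X\in\mathcal L$,
$$\operatorname{tr}(I-G_X^{-1})+t\langle\Xi,XG_X^{-1}\rangle=\|X\|_F^2+O(\|X\|_F^3).$$
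Thus $0$ is a local minimizer, and hence a global one. Since $t$ is arbitrary, $\langle\Xi,XG_X^{-1}\rangle=0$. Hence $XG_X^{-1}\in\mathcal L$.

Taking $X=cY$ gives $\sum_i c\sigma_i(1+c^2\sigma_i^2)^{-1}Y_i\in\mathcal L$ for all $c$. The coefficients are linearly independent functions of $c$, so each $Y_i\in\mathcal L$. ∎

**Theorem 3.3.** *A subspace $\mathcal L\subseteq\mathbb R^{n\times d}$ is benign if and only if $\mathcal L=\mathcal U\otimes\mathcal V$ for some subspaces $\mathcal U$ and $\mathcal V$. Equivalently, the constraint has the form $C_1X=D_1$, $XC_2=D_2$, where either equation may be absent.*

*Proof.* Suppose that $\mathcal L=\mathcal U\otimes\mathcal V$. Put
$$\mathcal F=\{(X_0z,-z):z\perp\mathcal V\},\qquad\mathcal E=\mathcal W(X_0)+(\mathcal U\times\{0\}).$$
The map $X\mapsto\mathcal W(X)$ identifies $X_0+\mathcal L$ with an open subset of $\{W:\mathcal F\subseteq W\subseteq\mathcal E\}$. This set is a Grassmannian of $\mathcal E\cap\mathcal F^\perp$. On it, $f$ is a constant plus the Rayleigh trace of the compression of $M$; compare [12].

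A critical subspace of a Rayleigh trace is invariant. Unless it belongs to the smallest eigenvalues, rotating one of its eigenvectors decreases the trace. Hence every local minimizer is global.

Conversely, let $\mathcal L$ be benign.

*Step 1: $\mathcal L$ is spanned by matrices of rank one.* Let $Y\in\mathcal L$ have rank $s\ge2$. Define $\mathcal L'$ as in Lemma 3.1 from the column and row spaces of $Y$. We claim that $\mathcal L'$ contains a nonzero singular matrix.

Suppose not. If $\dim\mathcal L'\ge2$, the determinant has constant sign on the connected set $\mathcal L'\setminus\{0\}$. Choose $X_0'$ with determinant of the opposite sign. If $\dim\mathcal L'=1$, choose $X_0'=Y\operatorname{diag}(1,-1,2,\dots,2)$.

In both cases, the connected component of $X_0'$ among the nonsingular elements of $X_0'+\mathcal L'$ is bounded. The function $\|X^{-1}\|_F^2$ tends to infinity at the boundary of this component. It tends to zero along $X_0'+tY$ as $t\to\infty$. It therefore has a trap, contrary to Lemma 3.1.

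So let $Y'\in\mathcal L'$ be nonzero and singular. For large $t$, the $s\times s$ matrix $Y+tY'$ has unequal largest and smallest singular values. By Lemma 3.2, it is a linear combination of elements of $\mathcal L$ of rank less than $s$. The same then holds for $Y$. Induction on the rank completes this step.

*Step 2: if $u_1v_1^T$ and $u_2v_2^T$ are nonzero elements of $\mathcal L$, then $u_1v_2^T\in\mathcal L$.* This is clear if $u_1,u_2$ or $v_1,v_2$ are dependent. Otherwise, take $\mathcal U=\operatorname{span}(u_1,u_2)$ and $\mathcal V=\operatorname{span}(v_1,v_2)$. We show that $\dim\mathcal L'=4$.

Suppose that $\dim\mathcal L'$ is $2$ or $3$. In the first case put $X_0'=u_1v_2^T+u_2v_1^T$. In the second choose any $X_0'\notin\mathcal L'$. The quadratic form $\det$ is nondegenerate and indefinite on $\mathcal S=\mathcal L'+\mathbb RX_0'$. Write $X_0'+\mathcal L'=\{X\in\mathcal S:\ell(X)=1\}$ with $\ell$ linear.

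On $2\times2$ matrices, the cofactor map is a linear involution that preserves $\det$. Hence $T=X^{-T}=\operatorname{cof}(X)/\det X$ maps the nonsingular elements of $X_0'+\mathcal L'$ homeomorphically onto the nonsingular elements of the quadric
$$\mathcal Q=\{T\in\operatorname{cof}(\mathcal S):\det T=\ell(\operatorname{cof}T)\}.$$

The form $h(T)=\sum_{i,j}(i+j)T_{ij}^2$ is of type (3.1). There is a $\lambda$ for which $h-\lambda\det$ is positive semidefinite on $\operatorname{cof}(\mathcal S)$ with a one-dimensional kernel $\mathbb RT_*$:

- In dimension four, take $\lambda=4\sqrt2<6$.
- In dimension three, one sign occurs exactly once among the eigenvalues of $\det$ relative to $h$. Take the reciprocal of that eigenvalue.

Since $\lambda\det T_*=h(T_*)>0$, the line $T_0+\mathbb RT_*$ through $T_0\in\mathcal Q$ meets $\mathcal Q$ in $T_0$ and a second point $T_1$, possibly equal to $T_0$. The map $T_0\mapsto T_1$ is the restriction of an affine reflection.

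We require $T_1\ne T_0$ and $\ell(\operatorname{cof}T_i)\ne0$ for $i=0,1$. These conditions exclude the zero sets of three nonzero affine functions of $T_0$. Such a function pulls back to
$$\frac{a_0\det X+a_1(X)}{\det X},$$
where $a_0$ is a constant and $a_1$ is linear on $\mathcal S$, not both zero. This does not vanish identically on $X_0'+\mathcal L'$, because $\det$ is nonzero on $\mathcal L'$ and $X_0'+\mathcal L'$ spans $\mathcal S$. A suitable $T_0$ therefore exists.

On $\mathcal Q$, the function $(h-\lambda\det)(T-T_0)$ equals $h(T)$ plus an affine function of $T$. It is nonnegative and vanishes exactly at the nonsingular points $T_0$ and $T_1$. This is the "hard case" of the trust region problem [15]. Adding a small linear function that is lower at $T_1$ creates a trap around $T_0$, contrary to Lemma 3.1.

Steps 1 and 2 give $\mathcal L=\mathcal U\otimes\mathcal V$, where $\mathcal U$ and $\mathcal V$ are spanned by the factors of the rank-one elements. ∎

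**Remark 3.1.** The theorem quantifies over all right-hand sides. A particular right-hand side can be better behaved, as the closed form for $X-X^T=0$ in [4] illustrates. For $n=d\ge2$, the theorem shows that $X-X^T=K$ has spurious local minimizers for some skew-symmetric $K$ and some data.

## 4 Hardness of the constrained problem

### 4.1 Relation to sums of Rayleigh quotients

Put $s=r+d$, and let $\mathcal Z(D)\subset\mathbb R^s$ be the range of $[I_r\ \ D]^T$. For vectors $t_j\in\mathbb R^s$ and positive definite $s\times s$ matrices $\Omega_j$, define
$$\Psi(D)=\sum_{j=1}^d\Psi_j(D),\qquad\Psi_j(D)=\max_{0\ne z\in\mathcal Z(D)}\frac{(t_j^Tz)^2}{z^T\Omega_jz}.\tag{4.1}$$
For $\rho>1$, let $K$ be the $d\times d$ matrix with entries $K_{ij}=1/(\rho^{i-j}+\rho^{j-i})$. The following lemma shows that the TLSE value, as a function of $D$, can imitate $\Psi$.

**Lemma 4.1.** *Let $C\in\mathbb R^{r\times n}$ have rank $r$, with $n\ge(d+1)s$. Suppose that $\Omega_j=\sum_iK_{ij}\Theta_i$ with $\Theta_1,\dots,\Theta_d$ positive definite. Let $\varepsilon_0,\eta>0$ satisfy $\eta^2\sum_jt_j^T\Omega_j^{-1}t_j\le\varepsilon_0$. Then there is a nonsingular $S\in\mathbb R^{N\times N}$ with $f_0=\sum_{j=1}^d(2\rho^{2d}-\rho^{2j})$ such that, for every $D$,*
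$$\frac{\eta^2\Psi(D)}{(1+\varepsilon_0)^2}\le f_C(D)-f_0\le\eta^2\Psi(D).$$

*Proof.* Let $Z_0=\operatorname{diag}(C^T,I_d)$. Choose $\alpha>0$ so small that
$$\Theta_0=Z_0^TZ_0-\alpha^2\Big(\sum_i\rho^i\Theta_i+\eta^2\sum_j\rho^{-j}t_jt_j^T\Big)$$
is positive definite. Form $J_1\in\mathbb R^{n\times s}$ by stacking the blocks $\alpha\rho^{i/2}\Theta_i^{1/2}$ for $1\le i\le d$, then $\Theta_0^{1/2}$, then zero rows. Let $J_2\in\mathbb R^{d\times s}$ have rows $-\alpha\eta\rho^{-j/2}t_j^T$. The matrix $J=[J_1^T\ \ J_2^T]^T$ satisfies $J^TJ=Z_0^TZ_0$. Hence $J=OZ_0$ for an orthogonal matrix $O$.

Let $a$ be the $n\times n$ diagonal matrix with entry $\rho^{2i}$ on the $i$th block of $J_1$, and with a large entry $\Lambda\ge1$ on the remaining rows. Let $b=\operatorname{diag}(\rho^2,\dots,\rho^{2d})$. Set
$$S=\operatorname{diag}(2\rho^{2d}I+a,\ 2\rho^{2d}I-b)^{1/2}\,O.$$
Then $f_0$ has the stated value.

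If $OW$ is the range of $[U^T\ \ I]^T$, then
$$f(W)-f_0=\operatorname{tr}\big(aU(I+U^TU)^{-1}U^T\big)+\operatorname{tr}\big(bU^T(I+UU^T)^{-1}U\big).$$
Put $h(U)=\sum_{i,j}(a_i+b_j)U_{ij}^2$. Since $h(U)\ge\|U\|_2^2$,
$$\frac{h(U)}{1+h(U)}\le f(W)-f_0\le h(U).\tag{4.2}$$
If $OW$ is not of this form, a limit in (4.2) gives $f(W)-f_0\ge1$.

The condition $W\subseteq\ker[C\ \ D]$ means $OW\perp J\mathcal Z(D)$. For the columns $u_j$ of $U$, it reads
$$u_j^TJ_1z=\alpha\eta\rho^{-j/2}\,t_j^Tz\qquad\text{for all }z\in\mathcal Z(D).$$
Minimizing $h$ under these conditions separates into $d$ weighted minimum norm problems. We have
$$J_1^T(a+b_jI)^{-1}J_1=\alpha^2\rho^{-j}\widetilde\Omega_j,\qquad\widetilde\Omega_j=\Omega_j+\frac{\rho^j}{\alpha^2(\Lambda+b_j)}\Theta_0.$$
The minimum is therefore $h_*=\eta^2\widetilde\Psi(D)$, where $\widetilde\Psi$ is (4.1) with $\widetilde\Omega_j$ in place of $\Omega_j$.

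Choose $\Lambda$ so that $\widetilde\Omega_j\preceq(1+\varepsilon_0)\Omega_j$ for all $j$. Then $\eta^2\Psi/(1+\varepsilon_0)\le h_*\le\eta^2\Psi\le\varepsilon_0$. Now (2.3) and (4.2) give the result. ∎

**Remark 4.1.** Arbitrary positive definite $\Omega_j$ can be realized with one more factor $1+\varepsilon_0$ in the lower bound. Take $\Theta_j=2\Omega_j$, and choose $\rho$ with $(2/\rho)\sum_i\Omega_i\preceq\varepsilon_0\Omega_j$ for all $j$. This works because $K_{jj}=1/2$ and $K_{ij}\le1/\rho$ for $i\ne j$.

For rational input, all parameters can be chosen with polynomial bit length. The construction uses only arithmetic, square roots and orthonormal completion. Thus $S$ can be rounded to a nonsingular rational matrix in time polynomial in the input length and the number of correct bits.

### 4.2 General constraints

We first locate a part of the constraint in which a graph can be placed.

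**Lemma 4.2.** *Consider a rational constraint with $r\ge1$, and let $k\ge1$. Suppose that*
$$\text{(i)}\ \ p\le d-k\qquad\text{or}\qquad\text{(ii)}\ \ m\ge r^3+rk.$$
*In polynomial time one can find a rational matrix $\widehat D$, a rational basis $v_0,\dots,v_{d-1}$ of $\mathbb R^d$, a rational vector $e\in\mathbb R^r$, and rational subspaces $\mathcal R_j\subseteq\mathbb R^r$ with $\mathcal R_0=\dots=\mathcal R_k$. Writing $D-\widehat D=\sum_j\delta_jv_j^T$, they have the following properties.*

- *(W1) No $D\in\mathcal D$ has $\delta_j\in\mathcal R_j$ for all $j$.*
- *(W2) There is an explicit affine map $\chi\mapsto D(\chi)$ from $\mathbb R^k$ into $\mathcal D$ for which $\delta_j\in\chi_je+\mathcal R_j$ for all $j$. Here $\chi_0=1$, and $\chi_j=0$ for $j>k$.*

*Proof.* In both cases we take $\widehat D=D_0-ev_0^T$.

(i) Choose $e$ and $v_0$ with $ev_0^T\notin\mathcal L_0$. The space $\{v:ev^T\in\mathcal L_0\}$ has dimension at least $d-p\ge k$ and does not contain $v_0$. Choose independent $v_1,\dots,v_k$ in it, and complete the basis. Take every $\mathcal R_j=\{0\}$ and $D(\chi)=D_0+\sum_{l=1}^k\chi_lev_l^T$.

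(ii) Choose $Q_1,\dots,Q_r\in\mathcal L_0^\perp$ and vectors $w_i$ such that the vectors $u_i=Q_iw_i$ form a basis of $\mathbb R^r$. The space
$$\mathcal L_1=\{Y\in\mathcal L_0:YQ_i^T=0\text{ for all }i\}$$
has dimension at least $m-r^3\ge rk$. For some $i$, the space $\{Y^Tu_i:Y\in\mathcal L_1\}$ therefore has dimension at least $k$. Put $Q=Q_i$, $u=u_i$, $v_0=w_i$ and $e=u/\|u\|_2^2$.

Choose $Y_1,\dots,Y_k\in\mathcal L_1$ such that the vectors $v_l=Y_l^Tu$ are independent. These vectors lie in $\ker Q$. Extend them to a basis of $\ker Q$, add $v_0$, and complete to a basis of $\mathbb R^d$. Take

- $\mathcal R_j=u^\perp$ for $j\le k$;
- $\mathcal R_j=\mathbb R^r$ for the other basis vectors in $\ker Q$;
- $\mathcal R_j=\{0\}$ for the remaining basis vectors.

On $\mathcal D$ we have $\langle Q,D-\widehat D\rangle=e^TQv_0=1$. If every $\delta_j\in\mathcal R_j$, then $\langle Q,D-\widehat D\rangle=\sum_j\delta_j^TQv_j=0$. This proves (W1).

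For (W2), take $D(\chi)=D_0+\sum_l\chi_lY_l$. The rows of each $Y_l$ lie in $\ker Q$, and $u^T(D(\chi)-\widehat D)=\sum_j\chi_jv_j^T$. These two facts give the required inclusions. ∎

**Theorem 4.3.** *Consider any consistent rational constraint with $r\ge1$ and $n\ge(d+1)(r+d)$. Let $k\ge1$ satisfy $p\le d-k$ or $m\ge r^3+rk$. From the constraint and a graph on $k$ vertices, one can compute in polynomial time rational data $[A\ \ B]$ of full column rank and a rational $\varepsilon>0$ with the following property. The clique number can be recovered in polynomial time from any approximation of $f_*$ with relative error $\varepsilon$.*

*Proof.* Add a vertex $0$ adjacent to all others. Let $\Gamma$ and $\omega$ be the adjacency matrix and clique number of the enlarged graph. Put
$$\phi=\frac{\omega}{2\omega-1},\qquad\varepsilon_0=\frac1{100(k+1)^2}.$$

Apply Lemma 4.2 and write $\Pi_j=P_{\mathcal R_j}$. By (W1) and linear least squares, we can compute a rational $c_0>0$ such that
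$$\sum_j\|(I-\Pi_j)\delta_j\|_2^2\ge c_0\qquad\text{on }\mathcal D.$$
By (W2), we can compute $b_0$ such that $\|\delta_j-\chi_je\|_2\le b_0$ for all $j$ at every $D(\chi)$ with $\chi\in\{0,1\}^k$. Set
$$\tau=\frac{\varepsilon_0c_0}{4(k+1)},\qquad\beta=\max\Big\{\tau,\frac{4db_0^2}{\varepsilon_0}\Big\},\qquad\zeta=\frac{\varepsilon_0\tau}{4\beta}.$$

Let $\Delta=[\delta_0\ \cdots\ \delta_{d-1}]$. After a fixed invertible change of coordinates in $\mathbb R^s$, the space $\mathcal Z(D)$ consists of the vectors $z=(c,x)$ with $x=\Delta^Tc$. In (4.1), with indices now running from $0$ to $d-1$, take $t_j^Tz=x_j$ and
$$z^T\Omega_jz=\tau\|c\|_2^2+\beta\|\Pi_jc\|_2^2+\zeta\|x\|_2^2+\begin{cases}\sum_{l\le k}(1+\Gamma_{jl})x_l^2,&j\le k,\\0,&j>k.\end{cases}$$
We claim that
$$\frac{\phi}{1+\varepsilon_0}\le\inf_{\mathcal D}\Psi\le\phi+\varepsilon_0.\tag{4.3}$$

*Upper bound.* Let $\chi$ be the indicator vector of a maximum clique, which necessarily contains $0$. Take $D=D(\chi)$. If $\chi_j=0$, then $|x_j|\le b_0\|\Pi_jc\|_2$, so $\Psi_j\le b_0^2/\beta$.

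If $j$ and $l$ belong to the clique, then $|x_j-x_l|\le2b_0\|\Pi_0c\|_2$. Average over $l$ in the clique with weights $1+\Gamma_{jl}$, whose sum is $2\omega-1$. The Cauchy–Schwarz inequality then gives
$$x_j^2\le\Big(\frac1{2\omega-1}+\frac{4b_0^2}{\beta}\Big)z^T\Omega_jz.$$
Summing over $j$ yields $\Psi\le\phi+4db_0^2/\beta\le\phi+\varepsilon_0$.

*Lower bound.* Let $D\in\mathcal D$. We may assume that $\Psi(D)\le1$. Write $x'=(x_0,\dots,x_k)$. By Lemma 2.2 with $\gamma=1$, it suffices to find a unit vector $c$ with
$$\tau+\beta\|\Pi_0c\|_2^2+\zeta\|x\|_2^2\le\varepsilon_0\|x'\|_2^2.\tag{4.4}$$
Put $\sigma=\|\Delta\|_2$.

Suppose first that $\sigma^2\ge4\beta/\varepsilon_0$. Choose $c$ with $\|x\|_2=\sigma$. Then $\tau+\beta+\zeta\sigma^2\le\frac34\varepsilon_0\sigma^2$. Since $\sum_{j>k}\Psi_j\le1$, we also have $\sum_{j>k}x_j^2\le\frac34\varepsilon_0\sigma^2$. Thus $\|x'\|_2^2\ge\frac34\sigma^2$, and (4.4) follows.

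Otherwise $\zeta\sigma^2\le\tau$. For $j>k$, taking $c$ in the direction of $(I-\Pi_j)\delta_j$ gives $\|(I-\Pi_j)\delta_j\|_2^2\le2\tau\Psi_j$. These terms sum to at most $2\tau\le c_0/2$. Hence some $j\le k$ satisfies
$$\|(I-\Pi_0)\delta_j\|_2^2\ge\frac{c_0}{2(k+1)}=\frac{2\tau}{\varepsilon_0}.$$
The unit vector $c$ in this direction satisfies (4.4). This proves (4.3).

Lemma 4.1 and Remark 4.1 now give data for which
$$\phi-4\varepsilon_0\le\eta^{-2}(f_*-f_0)\le\phi+\varepsilon_0.$$
The values of $\phi$ for different $\omega\le k+1$ are at least $25\varepsilon_0$ apart. The numbers $f_0$ and $\eta$ are known and have polynomial bit length. Rounding the data and choosing $\varepsilon$, both with polynomially many bits, completes the proof. ∎

**Remark 4.2.** Consider any polynomial-time constructible sequence of constraints that satisfies the hypotheses for $k=1,2,\dots$ and has size polynomial in $k$. The theorem makes (1.2) NP-hard on that sequence. No special choice of the coefficients or the right-hand side is needed.

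### 4.3 One prescribed entry and the genericity gap

For the constraint $x_{11}=0$ we have $r=1$ and $m=d-1$. Reorder the coordinates of $\mathbb R^{1+d}$ so that $\mathcal Z(D)$ is spanned by $(z_0,w)$, where $z_0=x_{11}$ and $w=(1,x_{12},\dots,x_{1d})$. On $\mathcal D$ we have $z_0=0$, and the lines spanned by $w$ are dense among all lines in $\mathbb R^d$. Hence
$$\inf_{\mathcal D}\Psi=\min_{z=(0,w)\ne0}\ \sum_{j=1}^d\frac{(t_j^Tz)^2}{z^T\Omega_jz}.\tag{4.5}$$

Taking $\rho$ close to $1$ makes the required precision much smaller than in Theorem 4.3.

**Theorem 4.4.** *For the constraint $x_{11}=0$, with $d=k$ and $n=(k+1)^2$, the conclusion of Theorem 4.3 holds with $\varepsilon=2^{-\Theta(\sqrt k)}$. Under ETH, no algorithm therefore approximates $f_*$ to relative error $\varepsilon$ for this constraint in any of the times*
$$2^{o(\log^2(1/\varepsilon))}L^{O(1)},\qquad L^{o(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))},\qquad L^{o(m/\log m)}.$$
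*In particular, under ETH there is no fully polynomial approximation scheme.*

*Proof.* Put $\ell=\lceil\sqrt k\rceil$, $\rho=1+1/\ell$ and $h=\log\rho\ge1/(\ell+1)$. The matrix $K$ is a diagonally scaled Cauchy matrix. Cauchy's inversion formula gives
$$(K^{-1})_{ij}=4\pi_i\pi_jK_{ij},\qquad\pi_i=\prod_{l\ne i}\frac{\rho^{2i}+\rho^{2l}}{\rho^{2i}-\rho^{2l}}.$$
Moreover,
$$\log|\pi_i|\le2\sum_{l\ge1}\log\coth(lh)\le\frac2h\int_0^\infty\log\coth x\,dx=\frac{\pi^2}{4h}.$$
Consequently $|(K^{-1})_{ij}|\le2\cdot2^{8(\ell+1)}$.

Let $\Gamma$ be the adjacency matrix of the given graph. Put $s_j=\sum_iK_{ij}\le k/2$ and $\gamma=k^{-2}2^{-8(\ell+1)-1}$. Define
$$\Gamma^{(j)}=\operatorname{diag}(0,\Gamma_{j1},\dots,\Gamma_{jk}),\qquad\Theta_i=I+\gamma\sum_j(K^{-1})_{ij}s_j\Gamma^{(j)}.$$
Then $\Theta_i\succeq I/2$, and $\Omega_j=\sum_iK_{ij}\Theta_i=s_j(I+\gamma\Gamma^{(j)})$. Take $t_j^Tz=\sqrt{s_j}\,w_j$. By (4.5) and Lemma 2.2,
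$$\inf_{\mathcal D}\Psi=\phi:=\frac1{1+\gamma(1-1/\omega)}.$$
The values of $\phi$ for different $\omega\le k$ are at least $\gamma/(4k^2)$ apart.

Apply Lemma 4.1 with $\varepsilon_0=\gamma/(20k^2)$ and $\eta^2=\varepsilon_0/k$. It gives
$$\phi-2\varepsilon_0\le\eta^{-2}(f_*-f_0)\le\phi,\qquad f_0\le2k\rho^{2k}\le2ke^{2\ell}.$$
Thus relative accuracy $2^{-c\sqrt k}$ determines $\omega$, for a suitable absolute constant $c$. After rounding, the instance has length polynomial in $k$. Each listed running time would then be $2^{o(k)}$, contrary to (R1). ∎

**Theorem 4.5.** *Under ETH, neither $f_*-f_0$ for the constraint $x_{11}=0$ nor the genericity gap $g$ can be approximated within any constant factor in polynomial time.*

*Proof.* Let $H$ be a nonzero $k\times k$ matrix with rows $h_j^T$. Scale it so that its largest row norm lies in $[1,2]$. Then $\nu=\|H\|_{2\to4}\ge1$. Put $d=2k$, $w=(x,y)$ and $\theta=10^{-3}/k$.

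Choose the $t_j$ and $\Omega_j$ so that the sum in (4.5) is
$$\psi(w)=\frac{\|x\|_2^2}{\|H^Ty\|_2^2+\theta\|w\|_2^2}+\sum_j\frac{y_j^2}{(h_j^Tx)^2+\theta\|w\|_2^2}.$$
We show that $\nu^{-2}\le\min\psi\le2\nu^{-2}$.

For the upper bound, take a unit vector $x$ with $\|Hx\|_4=\nu$, and put $y_j=\nu^{-3}(h_j^Tx)^3$. Then $\|H^Ty\|_2\ge x^TH^Ty=\nu$. Each of the two parts of $\psi$ is therefore at most $\nu^{-2}$.

For the lower bound, let $w$ be a unit minimizer. Put
$$a=\frac{\|x\|_2}{(\|H^Ty\|_2^2+\theta)^{1/2}},\qquad\xi_j=\frac{y_j}{((h_j^Tx)^2+\theta)^{1/2}}.$$
Then $\psi=a^2+\|\xi\|_2^2\le2\nu^{-2}\le2$. It follows that $\|y\|_2\le\sqrt2(2\|x\|_2+\sqrt\theta)$, and hence $\|x\|_2\ge1/5$. Hölder's inequality gives
$$\|H^Ty\|_2\le\nu\|\xi\|_2\big(\nu\|x\|_2+k^{1/4}\sqrt\theta\big).$$
Using $a\|\xi\|_2\le\psi/2$, we obtain
$$\|x\|_2\le a\big(\|H^Ty\|_2+\sqrt\theta\big)\le\tfrac12\psi\nu^2\|x\|_2+(k^{1/4}+\sqrt2)\sqrt\theta.$$
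The last term is less than $1/10\le\|x\|_2/2$. Thus $\psi\ge\nu^{-2}$.

By Lemma 4.1 and Remark 4.1, a constant-factor approximation of $f_*-f_0$ would give one of $\nu$, contrary to (R2). Interchanging two columns of $S$ preserves $f_0$. Lemma 2.1 therefore transfers the result to $g$. ∎

**Remark 4.3.** For $d=1$, the gap $g$ is obtained from two SVDs. For general $d$, the first order condition numbers in [13] are still computable in polynomial time. Under ETH, Theorem 4.5 shows that the corresponding global quantity $g$ cannot be estimated efficiently even in order of magnitude.

## 5 Approximation algorithms

We replace the sum of eigenvalues in (2.3) by a short sum of resolvent traces. The approximation uses geometrically spaced nodes, in the manner of Newman [17].

**Lemma 5.1.** *Let $0<\theta\le1/2$. In time polynomial in $\log(1/\theta)$, one can construct*
$$R(x)=c_0+\sum_{j=1}^\kappa\operatorname{Re}\frac{c_j}{x-z_j},\qquad\kappa=O(\log^2(1/\theta)),$$
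*with $c_0\in\mathbb Q$, $c_j,z_j\in\mathbb Q(i)$ and $z_j\notin\mathbb R$. The supremum norm and the total variation of $(1-x)_+-R(x)$ on $[0,\infty)$ have sum at most $\theta$.*

*Proof.* With $t=(1-x)/(1+x)\in(-1,1]$, we have
$$(1-x)_+=\frac{t+|t|}{1+|t|}=\frac2\pi\int_{-\infty}^\infty w(u)\,du,\qquad w(u)=\frac{ty(y^2+t)}{(1+y^2)(y^2+t^2)},\quad y=e^u.$$
In the strip $|\operatorname{Im}u|\le\pi/4$ we have $\operatorname{Re}y^2\ge0$. Hence $w$ is analytic there, and $|w(u)|\le2e^{-|\operatorname{Re}u|}$ uniformly in $t$.

By the strip estimate for the trapezoidal rule [21, Theorem 5.1], step size $h$ approximates $\int w$ with error at most $8/(e^{\pi^2/(2h)}-1)$. Take $h=\log(1+1/\ell)$ for an integer $\ell\ge1$. Keep the nodes $jh$ with $|j|\le\ell(\ell+1)$, and round the common factor $2h/\pi$ to a rational number. The total error is $O(e^{-\ell})$, and $\kappa=O(\ell^2)$.

Each node $y=(1+1/\ell)^j$ is rational. As a function of $x$, its term is bounded at infinity and has no poles other than simple ones at $(1\pm iy)/(1\mp iy)$. Thus $R$ has the stated form.

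On each of $[0,1]$ and $[1,\infty)$, the error is a rational function of degree $O(\kappa)$. It therefore has $O(\kappa)$ monotone pieces, and its total variation is $O(\ell^2e^{-\ell})$. A suitable $\ell=O(\log(1/\theta))$ completes the proof. ∎

**Theorem 5.2.** *Let the data and the consistent constraint be rational, with $r\ge1$ and $[A\ \ B]$ of full column rank. Let $0<\varepsilon\le1/2$ be rational. One can compute a rational $D\in\mathcal D$ with*
$$f_*\le f_C(D)\le(1+\varepsilon)f_*,$$
*and hence an approximation of $f_*$ with relative error $\varepsilon$,*

*(a) in time $L^{O(m+1)}$;*

*(b) in time $L^{O(r^2\log^2(r/\varepsilon))}$.*

*Proof.* It suffices to achieve a factor $1+O(\varepsilon)$. Since $M$ is rational and positive definite, we can compute $t_0>0$ of polynomial bit length with $t_0\le\lambda_1\le f_*\le\operatorname{tr}M$.

Parametrize $\mathcal D$ affinely by $m$ variables, and put $Z=[C\ \ D]^T$. The smallest singular value of $Z$ is at least that of $C$. The projector onto its range, and hence $f_C$, is therefore Lipschitz in $D$ with a constant of polynomial bit length. So it suffices to find an algebraic point of $\mathcal D$ and round its parameters.

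For $\tau>0$, define
$$f_\tau(D)=d\tau-\sum_i(\tau-\mu_i)_+.$$
Comparing terms gives
$$0\le f_C(D)-f_\tau(D)\le N|\tau-\mu_d|.\tag{5.1}$$

**(a)** Apply Lemma 5.1 with $\theta=\varepsilon/N$, and put
$$\Phi(D,\tau)=d\tau-\tau\sum_iR(\mu_i/\tau).$$
At $\tau=\mu_d$, this differs from $f_C(D)$ by at most $\varepsilon\mu_d\le\varepsilon f_C(D)$. Consider the polynomial
$$\chi(x)=\det\begin{bmatrix}M-xI&Z\\Z^T&0\end{bmatrix}=\pm\det(Z^TZ)\prod_i(\mu_i-x).$$
We have $\sum_i(\mu_i-z)^{-1}=-\chi'(z)/\chi(z)$. Thus $\Phi$ is a rational function of degree $L^{O(1)}$ in the $m+1$ variables $(D,\tau)$, with a positive denominator for $\tau>0$.

All roots of $\chi$ are real. By Descartes' rule, the signs of $\chi$ and its derivatives at $\tau$ therefore decide whether $\tau=\mu_d$. By (R3), we can test the conditions $\tau=\mu_d$ and $\Phi\le t$, and find a witness, in time $L^{O(m+1)}$. Bisection on $t$ needs polynomially many tests. This proves (a).

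**(b)** We construct a test for a given rational $t>0$. It succeeds whenever $f_*<t$. When it succeeds, it returns $D$ with $f_C(D)\le(1+7\varepsilon)t$. Running it for $t=t_0(1+\varepsilon)^j$, $j=0,1,\dots$, and stopping at the first success then proves (b).

*Approximating the objective.* Fix a rational $0<\tau\le2t$. Apply Lemma 5.1 with $\theta=\varepsilon/r$, and write $e(x)=(1-x)_+-R(x)$. By interlacing, each point lies in the interior of at most $r$ of the intervals $[\lambda_i,\mu_i]$. Hence
$$\Big|\sum_{i\le N-r}e(\mu_i/\tau)-\sum_{i\le N}e(\lambda_i/\tau)\Big|\le r\theta=\varepsilon.\tag{5.2}$$

For nonreal $z$, let $V_z=(M-zI)^{-1}$. The matrix $Z^TV_zZ$ is nonsingular, because its imaginary part is definite. The identity
$$\widetilde Q(M_D-zI)^{-1}\widetilde Q^T=V_z-V_zZ(Z^TV_zZ)^{-1}Z^TV_z$$
gives
$$\sum_i\frac1{\mu_i-z}-\sum_i\frac1{\lambda_i-z}=-\operatorname{tr}\big[(Z^TV_zZ)^{-1}Z^TV_z^2Z\big].\tag{5.3}$$

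Let $\bar s$ be a rational number within $\varepsilon t$ of $\sum_i(\tau-\lambda_i)_+$. Define
$$\Phi_\tau(D)=d\tau-\bar s-\tau\Big(\sum_iR(\mu_i/\tau)-\sum_iR(\lambda_i/\tau)\Big).$$
By (5.2), $|\Phi_\tau-f_\tau|\le3\varepsilon t$. By (5.3), $\Phi_\tau$ is a rational function of degree $O(\kappa r)$, with positive denominator, in $O(\kappa r^2)$ quadratic polynomials of $D$. These polynomials are the real and imaginary parts of the entries of $Z^TV_zZ$ and $Z^TV_z^2Z$ at $z=\tau z_j$.

*Locating $\mu_d$.* Let $\sigma$ be real and not an eigenvalue of $M$. The matrix $Z^TV_\sigma Z$ is nonsingular exactly when $\sigma$ is none of the $\mu_i$. In that case, congruence by $[\widetilde Q\ \ V_\sigma Z]$ transforms $M-\sigma I$ into $\operatorname{diag}(M_D-\sigma I,\ Z^TV_\sigma Z)$. Therefore
$$\#\{\mu_i<\sigma\}=\#\{\lambda_i<\sigma\}-\#\{\text{negative eigenvalues of }Z^TV_\sigma Z\}.\tag{5.4}$$
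A prescribed nonsingular inertia is expressed by an equation $Y^T(Z^TV_\sigma Z)Y=\operatorname{diag}(\pm1)$ in $r^2$ new variables.

Consider the grid of multiples of $\varepsilon t/(N(4N+2))$ in $[-t,2t]$. Take every pair $\tau'<\tau$ on this grid such that $\tau>0$, $\tau-\tau'\le\varepsilon t/N$, and neither point is an eigenvalue of $M$. For every pair of inertias that forces $\tau'<\mu_d<\tau$ through (5.4), test the two inertia equations together with
$$\Phi_\tau(D)\le(1+3\varepsilon)t.$$

Any solution satisfies $f_C(D)\le(1+7\varepsilon)t$, by (5.1). Conversely, suppose that $f_C(D)\le t$. Then $\mu_d\le t$. Among the $2N+1$ nearest grid points on each side of $\mu_d$, at least one is an eigenvalue of neither $M$ nor $M_D$. For this pair, $D$ passes the test with its own inertias.

*Running time.* Clear denominators, replace the inequality by an equation with a squared slack variable, and add the squares of all equations. The result is one polynomial of degree $O(\kappa r)$ in $O(\kappa r^2)$ polynomials of degree at most two, in at most $rd+2r^2+1$ variables. By (R4), each test takes time $L^{O(\kappa r^2)}$, where $\kappa=O(\log^2(r/\varepsilon))$. The number of tests is polynomial in $L/\varepsilon$. This proves (b). ∎

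**Remark 5.1.** The output is a right-hand side $D$. What remains is the TLSE problem $CX=D$, to which the solution formula of [13] applies under its solvability conditions. The algorithms establish complexity bounds and are not proposed as practical solvers.

## 6 Examples

The following examples are exact. No floating-point experiments are reported.

*Example 1.* Let $n=d=2$, impose $x_{12}=0$, and take
$$A=\begin{bmatrix}2&0\\1&0\\0&2\\0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0&2\\0&0\\0&0\\0&0\\2&0\end{bmatrix},\qquad X=\begin{bmatrix}a&0\\b&c\end{bmatrix}.$$
Formula (2.1) gives
$$f(X)=8+\frac{a^2+b^2+c^2+2a^2c^2+8abc}{1+a^2+b^2+c^2+a^2c^2}.$$
Thus $X=0$ is a strict local minimizer with value $8$, while $(a,b,c)=(1,-1,1)$ gives $37/5$. Prescribing the entire first row, or the entire second column, would exclude spurious minimizers by Theorem 3.3.

*Example 2.* Let $n\ge(d+1)^2$, and impose $p$ independent rational equations on the first row of $X$. For $p=0$ and $p=d$, one SVD gives the optimal value. For $0<p<d$, the problem encodes the clique problem on $d-p$ vertices. For data of full column rank, its value can be approximated in time $L^{O(d-p+1)}$. Thus the number of parameters left free in the row controls both bounds.

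## 7 Conclusion

The TLSE constraint $CX=D$, together with its counterpart for columns, exhausts the linear equality constraints that are free of spurious local minimizers for all data and all right-hand sides. For constraints on boundedly many rows, we obtained an algorithm polynomial in $\log(1/\varepsilon)$ when few parameters remain free, and a polynomial-time approximation scheme in general, both for rational data of full column rank. When $n\ge(d+1)(r+d)$, every rational constraint with $m\ge r^3+rk$ encodes the clique problem on $k$ vertices. Under ETH, the dependence of the exponent of the scheme on $\varepsilon$ is optimal up to a factor $\log\log(1/\varepsilon)$.

Several questions remain open. Our hardness theorem does not cover general constraints with $n$ comparable to $d$. Our bounds do not decide whether polynomial time is possible when $m$ is unbounded but only logarithmic in $L$. We also do not know whether a single equation of large rank, such as $\operatorname{tr}X=0$, admits an approximation scheme.
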